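# Numbering the states for the Gauss-Seidel stopping time in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gauss-Seidel stopping time $\tau$ in finite Markov decision processes with average rewards. The chain $P_\tau$ observed at this stopping time may be periodic even if the chain $P$ of the policy mixes fast. We show that for every irreducible $P$, reversible or not, a numbering of the states which maximizes the stationary mean of $\tau$ prevents this. All eigenvalues $\lambda\ne1$ of $P_\tau$ then satisfy $|\lambda|\le(1+\gamma/6)^{-1/2}$, where $\gamma$ is the Poincaré constant of $P$. In the worst case this is best possible up to the constant 6. With $N$ states, a numbering for which the bound holds with 100 in place of 6 is reached in at most $80\gamma^{-1/2}\ln N$ renumberings, each of which uses the stationary distribution and one eigenvector. The numbering has to depend on the policy.

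## 1. Introduction and notations

This paper is about the transition matrices that appear when stopping times are used in a finite Markov decision process (MDP) with average rewards. Following Wessels [17], Van der Wal [16] based the policy improvement step on a stopping time $\tau$, the main example being the Gauss-Seidel step of Hastings [7]. The matrix $P$ of a policy is then replaced by the matrix $P_\tau$ of the chain observed at $\tau$. By lemma 4.1 of [16] the irreducible classes of $P$ and $P_\tau$ correspond one to one, which is enough for policy iteration. For successive approximations one needs more: the powers of $P_\tau$ have to converge, and quickly. We ask whether the states can always be numbered so that they do.

The state space is $S=\{1,\dots,N\}$, $N\ge2$, and $e=(1,\dots,1)^T$. A policy $f$ has reward vector $r_f$ and transition matrix $P_f$. We drop the index $f$ when only one policy is involved. A set $T\subset S^2$ defines the transition memoryless stopping time
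$$\tau:=\min\{n\ge1\mid (X_{n-1},X_n)\in T\},$$
which we always assume to be finite with probability 1. Write $P=\bar P+\tilde P$, where $\tilde P$ contains the entries in $T$ and $\bar P$ those in $T^c$. As in [16] we put
$$Q_\tau:=(I-\bar P)^{-1},\qquad P_\tau:=Q_\tau\tilde P,\qquad r_\tau:=Q_\tau r .$$
Thus $P_\tau(i,j)=\mathbb P_i(X_\tau=j)$ and $(Q_\tau e)(i)=\mathbb E_i\tau$.

A *numbering* is a bijection $\sigma:S\to\{1,\dots,N\}$. Its Gauss-Seidel stopping set is
$$T_\sigma:=\{(i,j)\mid\sigma(j)\ge\sigma(i)\}.$$
For this set $\bar P^N=0$ and $\tau\le N$, and multiplication by $P_\tau$ is one Gauss-Seidel sweep.

*Up to the end of section 6, $P$ is irreducible.* Let $\mu$ be its stationary distribution and put $w_{ij}:=\mu_iP(i,j)$. Both marginals of $w$ are equal to $\mu$. For $E\subset S^2$ we write $w(E)$ for the total weight of $E$, and $\sum_E$ for a sum over $(i,j)\in E$. For a nonnegative row vector $\alpha$ and $y\in\mathbb C^N$ let $\|y\|_\alpha^2:=\sum_i\alpha_i|y_i|^2$. The *Poincaré constant* $\gamma$ is the largest number such that
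$$\sum_{S^2}w_{ij}|y_i-y_j|^2\ \ge\ 2\gamma\,\|y-(\mu y)e\|_\mu^2\qquad\text{for all }y\in\mathbb C^N. \tag{1.1}$$
We have $0<\gamma\le2$. For reversible $P$, the number $1-\gamma$ is the second largest eigenvalue.

Our main result can now be stated.

> Let $P$ be irreducible. Number the states so that the mean of $\tau$, taken under the stationary distribution of $P_\tau$, is maximal. Then every eigenvalue $\lambda\neq1$ of $P_\tau$ satisfies $|\lambda|\le(1+\gamma/6)^{-1/2}$. Moreover, every $\lceil96/\gamma\rceil$ sweeps halve the standard deviation of a vector under that distribution.

The usual remedy for periodicity is damping (Schweitzer [14]). The classical estimate for the damped matrix $(I+P)/2$ is a contraction factor $(1-\gamma/2)^{1/2}$ (cf. Fill [5]). So in a suitable fixed order, undamped Gauss-Seidel has the same guarantee up to a constant.

The qualitative side of the question is well understood. Schneider [13] expresses the period of $P_\tau$ as a greatest common divisor taken over the circuits of $P$. Conditions on the numbering that ensure convergence are given by Rose [12], Mitra and Tsoucas [9] and Dayar [4]. Greenberg and Vanderbei [6] interpret the sweep probabilistically and propose an ordering heuristic. Dayar also observes that orderings which maximize the mass of the inverted triangular part need not converge faster. Our criterion is of that type, with the mass weighted by $\mu$.

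Rates of the order of $\gamma$ are known under symmetry. Oswald and Zhou [10] prove the existence of a good ordering for Hermitian positive semidefinite systems, the case of reversible chains. For related coordinate schemes, Avrachenkov, Brown and Litvak [1] prove geometric convergence by coupling, and Avrachenkov, Gregoris and Litvak [2] use the Poincaré constant to treat nearly reversible chains. We know of no earlier bound for undamped Gauss-Seidel that covers all irreducible chains and depends on $\gamma$ alone.

Section 2 shows what can go wrong, and section 3 introduces the condition on $T$ that excludes it. Section 4 contains the inequalities from which the main result is derived in section 5. In section 6 we construct a good numbering, and in section 7 we return to the MDP.

We shall constantly use the row vector $\nu:=\mu\tilde P$ and the stationary frequency of stops $\theta:=\nu e=w(T)$.

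**Lemma 1.1.**

(i) $0\le\nu\le\mu$, $\ \nu Q_\tau=\mu$ and $\nu P_\tau=\nu$.

(ii) $P_\tau y=y$ only for constant $y$. So $\nu/\theta$ is the only stationary distribution of $P_\tau$.

(iii) Under $\nu/\theta$ the mean of $\tau$ is $1/\theta$. If $T=T_\sigma$ then $1/N\le\theta\le1$.

**Proof.** Part (i) follows from $\nu=\mu(I-\bar P)$. It gives $\nu Q_\tau e=1$, hence $\theta>0$ and (iii). Part (ii) follows from $I-P_\tau=Q_\tau(I-P)$. □

## 2. Motivation of the choice of the numbering

Consider
$$P=\begin{pmatrix}0&0&1&0\\1&0&0&0\\0&0&0&1\\ \tfrac12&\tfrac12&0&0\end{pmatrix}.$$
This chain is irreducible, and it is aperiodic since it has circuits of lengths 3 and 4. But in the given numbering $P_\tau(3,4)=P_\tau(4,3)=1$, so the powers of $P_\tau$ do not converge.

To see the cause we compute how much of the norm is lost in one step.

**Lemma 2.1.** If $u\in\mathbb C^N$ and $u'=P_\tau u$, then
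$$\sum_{T^c}w_{ij}|u'_i-u'_j|^2+\sum_Tw_{ij}|u'_i-u_j|^2=\|u\|_\nu^2-\|u'\|_\nu^2 .$$

**Proof.** Put $c_{ij}:=u'_j$ on $T^c$ and $c_{ij}:=u_j$ on $T$. The equation $u'=\bar Pu'+\tilde Pu$ says that $u'_i=\sum_jP(i,j)c_{ij}$. So the left side is a weighted sum of variances, equal to $\sum w_{ij}|c_{ij}|^2-\|u'\|_\mu^2$. Finally $\sum w_{ij}|c_{ij}|^2=\|u'\|_{\mu-\nu}^2+\|u\|_\nu^2$. □

For $z\in\mathbb C$ and $y\in\mathbb C^N$ define
$$D_z(y):=\sum_{T^c}w_{ij}|y_i-y_j|^2+\sum_Tw_{ij}|y_i-zy_j|^2 . \tag{2.1}$$

**Corollary 2.2.** Let $P_\tau y=\lambda y$ with $y\ne0$ and $\lambda\ne0,1$, and put $z:=1/\lambda$. Then $\nu y=0$, $\|y\|_\nu>0$ and
$$D_z(y)=(|z|^2-1)\|y\|_\nu^2 .$$

**Proof.** We get $\nu y=0$ from $\nu P_\tau=\nu$. Column $j$ of $\tilde P$ vanishes when $\nu_j=0$, so $\|y\|_\nu=0$ would imply $P_\tau y=0$. The identity is lemma 2.1 with $u=zy$. □

If $|\lambda|=1$ then $D_z(y)=0$, so the nonconstant vector $y$ changes value only along transitions in $T$. The process then stops whenever it enters or leaves a level set of $y$. But Gauss-Seidel needs a stop in only one of these two directions. This suggests choosing a numbering with as few stops as possible.

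## 3. Balanced stopping sets

For $U\subset S$ let $\partial U$ be the set of pairs $(i,j)$ with exactly one of $i,j$ in $U$. For $K\ge1$ we call $T$ *$K$-balanced* if
$$w(\partial U\cap T)\le K\,w(\partial U\cap T^c)\qquad\text{for all }U\subset S. \tag{3.1}$$
The *excess* of $U$ is $\operatorname{ex}(U):=w(\partial U\cap T)-w(\partial U\cap T^c)$.

A numbering is called *$\tau$-maximal* if it maximizes the stationary mean $1/\theta$ of $\tau$. [Equivalently, $T_\sigma$ is a feedback arc set of minimum weight for $w$. The following exchange argument is a familiar one for such sets, cf. Younger [19].]

**Lemma 3.1.** Let $T=T_\sigma$. Let $\sigma'$ give the lowest numbers to the states of $U$, keeping the order of $\sigma$ within $U$ and within $S\setminus U$. Then
$$w(T_{\sigma'})=w(T_\sigma)-\tfrac12\operatorname{ex}(U).$$
In particular $T_\sigma$ is 1-balanced if $\sigma$ is $\tau$-maximal.

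**Proof.** Outside $\partial U$ the two stopping sets agree. Within $\partial U$ the set $T_{\sigma'}$ consists of the pairs leaving $U$. These have weight $\frac12w(\partial U)$, because the two marginals of $w$ are equal. So the weight changes by $\frac12w(\partial U)-w(\partial U\cap T_\sigma)=-\frac12\operatorname{ex}(U)$. □

## 4. Some preliminary inequalities

We want to turn (3.1) into a lower bound for $D_z(y)$. For $|z|=1$ this is the quadratic form of a magnetic Laplacian, and we borrow two devices from the proofs of Cheeger inequalities (cf. Lange et al. [8]): integration over level sets and squaring the modulus. A direct use of Cheeger's inequality would lose a square and give $\gamma^2$. The two estimates of lemma 4.3 avoid this loss.

The *half-plane sets* of a map $G:S\to\mathbb C$ are the sets $\{j\mid\operatorname{Re}(\omega G_j)>t\}$ with $|\omega|=1$ and $t\in\mathbb R$.

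**Lemma 4.1.** Let $|G|\le R$ and $\eta\ge0$. Suppose that all half-plane sets $U$ of $G$ satisfy
$$w(\partial U\cap T)\le K\,w(\partial U\cap T^c)+\eta . \tag{4.1}$$
Then
$$\sum_Tw_{ij}|G_i-G_j|\le K\sum_{T^c}w_{ij}|G_i-G_j|+\pi R\eta .$$

**Proof.** For fixed $\omega$, the values $t\in[-R,R]$ with $(i,j)\in\partial U$ form an interval of length $|\operatorname{Re}(\omega(G_i-G_j))|$. As $\omega$ runs through a half circle, this length integrates to $2|G_i-G_j|$. Now integrate (4.1) over these $t$ and $\omega$ and divide by 2. □

**Lemma 4.2.** Let $F(a):=a|a|$ and $c:=2(\sqrt2-1)$. For all $a,b\in\mathbb C$,
$$c\,|b|\,|a-b|\le|F(a)-F(b)|\le(|a|+|b|)\,|a-b| .$$

**Proof.** Let $p=|a|$ and $q=|b|$, and let $1-t$ be the cosine of the angle between $a$ and $b$. Then
$$|a-b|^2=(p-q)^2+2pqt,\qquad|F(a)-F(b)|^2=(p^2-q^2)^2+2p^2q^2t .$$
Both expressions are affine in $t\in[0,2]$, so it suffices to check the two end points. For $t=0$ the inequalities follow from $cq\le p+q$. For $t=2$ they read $cq(p+q)\le p^2+q^2\le(p+q)^2$. The first of these holds since $c^2/4=1-c$, which gives $p^2+q^2-cq(p+q)=(p-cq/2)^2$. □

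**Lemma 4.3.** Let $y\in\mathbb C^N$ and $z\in\mathbb C$. Put $x:=y-(\mu y)e$, $V:=\|x\|_\mu^2$ and $D:=D_z(y)$.

(i) $\sqrt{2\gamma V}\le\sqrt D+|z-1|\,\|y\|_\nu$.

(ii) If the half-plane sets of $j\mapsto F(x_j)$ satisfy (4.1) with $K\ge1$ and $\eta\ge0$, then
$$|z-1|\sum_j\nu_j|y_j||x_j|\le(1+\sqrt2)\Big(K\sqrt{DV}+\frac\pi2\,\eta\max_j|x_j|^2\Big).$$

**Proof.** Put $d_{ij}:=y_i-y_j$ on $T^c$ and $d_{ij}:=y_i-zy_j$ on $T$. Then $D=\sum w_{ij}|d_{ij}|^2$ and
$$x_i-x_j=d_{ij}+1_T(i,j)\,(z-1)y_j . \tag{4.2}$$

(i): Apply (1.1) and the triangle inequality in $L^2(w)$ to (4.2).

(ii): By (4.2) the left side is at most
$$\sum_Tw_{ij}|x_j||x_i-x_j|+\sum_Tw_{ij}|x_j||d_{ij}| .$$
By lemmas 4.2 and 4.1 the first sum is at most
$$\frac1c\sum_Tw_{ij}|F(x_i)-F(x_j)|\le\frac Kc\sum_{T^c}w_{ij}(|x_i|+|x_j|)|d_{ij}|+\frac{\pi\eta}c\max_j|x_j|^2 .$$
As $K/c\ge1$, the second sum is absorbed if we let the sum on the right run over all of $S^2$. By Cauchy-Schwarz, $\sum_{S^2}w_{ij}(|x_i|+|x_j|)|d_{ij}|\le2\sqrt{DV}$. Since $2/c=1+\sqrt2$, the result follows. □

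## 5. A balanced stopping set gives fast convergence

If $D$ is small, part (i) of lemma 4.3 keeps $z$ away from 1, whereas part (ii) forces it towards 1. Eliminating $z$ gives the central estimate.

**Lemma 5.1.** Let $T$ be $K$-balanced. For all $z\in\mathbb C$ and all $y$ with $\nu y=0$,
$$D_z(y)\ge\frac{\gamma}{6K^2}\,\|y\|_\nu^2 .$$

**Proof.** We use the notation of lemma 4.3 and may assume $A:=\|y\|_\nu^2>0$. From $\nu y=0$ we get $\sum_j\nu_j\bar y_jx_j=A$. Hence $\sum_j\nu_j|y_j||x_j|\ge A$. By Cauchy-Schwarz and $\nu\le\mu$ this also gives $V\ge A$.

Lemma 4.3(ii) with $\eta=0$ yields
$$|z-1|\sqrt A\le(1+\sqrt2)K\sqrt{DV/A}.$$
We insert this in lemma 4.3(i) and divide by $\sqrt V$:
$$\sqrt{2\gamma}\le\sqrt{D/V}+(1+\sqrt2)K\sqrt{D/A}\le(2+\sqrt2)K\sqrt{D/A}.$$
It remains to note that $(2+\sqrt2)^2<12$. □

We can now prove the main result.

**Theorem 5.2.** Let $P$ be irreducible, and let $T$ be $K$-balanced with $\tau$ finite. Put $k_0:=\lceil96K^2/\gamma\rceil$.

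(i) Every eigenvalue $\lambda\ne1$ of $P_\tau$ satisfies
$$|\lambda|\le\Big(1+\frac{\gamma}{6K^2}\Big)^{-1/2}.$$

(ii) If $\nu u=0$, then $\|P_\tau^ku\|_\nu\le2^{-\lfloor k/k_0\rfloor}\|u\|_\nu$ for all $k\ge0$.

For Gauss-Seidel in a $\tau$-maximal numbering both statements hold with $K=1$.

**Proof.** (i): For $\lambda\ne0$, corollary 2.2 and lemma 5.1 give $|\lambda|^{-2}-1\ge\gamma/(6K^2)$.

(ii): Put $u^k:=P_\tau^ku$. The subspace $\{u\mid\nu u=0\}$ is invariant, and by lemma 1.1(ii) it contains no eigenvector for the eigenvalue 1. So by (i) the vectors $u^k$ tend to 0 geometrically. For $|z|=1$ we may therefore define
$$y^z:=\sum_{k\ge1}z^ku^k ,$$
and we have $\nu y^z=0$.

For $k\ge1$ let $n^k_{ij}:=u^k_i-u^k_j$ on $T^c$ and $n^k_{ij}:=u^k_i-u^{k-1}_j$ on $T$. By lemma 2.1 the sum $\sum_{k\ge1}\sum w_{ij}|n^k_{ij}|^2$ telescopes to $\|u\|_\nu^2$. The difference that occurs in $D_z(y^z)$ for the pair $(i,j)$ is
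$$\sum_{k\ge1}z^kn^k_{ij}+1_T(i,j)\,z\,u_j .$$
By Parseval's identity and the triangle inequality, the mean of $D_z(y^z)$ over the unit circle is thus at most $4\|u\|_\nu^2$. The mean of $\|y^z\|_\nu^2$ is $\sum_{k\ge1}\|u^k\|_\nu^2$. So lemma 5.1 gives
$$\sum_{k\ge1}\|u^k\|_\nu^2\le\frac{24K^2}{\gamma}\|u\|_\nu^2 .$$
The terms are nonincreasing by lemma 2.1, hence $\|u^{k_0}\|_\nu\le\frac12\|u\|_\nu$. Repeating this proves (ii).

The last assertion follows from lemma 3.1. □

For Gauss-Seidel we also get a bound in the maximum norm. Write $P_\tau^*:=e\nu/\theta$ and $\mu_{\min}:=\min_i\mu_i$.

**Corollary 5.3.** Let $P$ be irreducible, let the numbering be $\tau$-maximal, and put $k_0=\lceil96/\gamma\rceil$. For all $v$ and $k\ge0$,
$$\|P_\tau^{k+1}v-P_\tau^*v\|_\infty\le\sqrt{N/\mu_{\min}}\;2^{-\lfloor k/k_0\rfloor}\,\|v\|_\infty .$$

**Proof.** From $\mu\bar P\le\mu$ we get $\mu P_\tau=\sum_{n<N}\mu\bar P^n\tilde P\le N\nu$. By Jensen's inequality, every $y$ therefore satisfies
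$$\mu_{\min}\|P_\tau y\|_\infty^2\le\|P_\tau y\|_\mu^2\le N\|y\|_\nu^2 .$$
Take $y=P_\tau^ku$ with $u=v-P_\tau^*v$. Then $\nu u=0$ and $\|u\|_\nu\le\|v\|_\nu\le\|v\|_\infty$, so theorem 5.2(ii) gives the result. □

## 6. Repeated renumbering yields a fast numbering

Finding a $\tau$-maximal numbering is NP-hard, since the problem contains the minimum feedback arc set problem for Eulerian digraphs (Perrot and Pham [11]). But maximality is not needed. A slowly decaying eigenvector shows us a set of states whose renumbering lowers $\theta$ by a definite factor.

The renumbering step is as follows.

> Suppose that for $T=T_\sigma$ the matrix $P_\tau$ has an eigenvalue $\lambda\ne1$ with $|\lambda|\ge(1+\gamma/100)^{-1/2}$. Take an eigenvector $y$ with $\sum_i\mu_i|y_i|=1$. Put $s_j:=y_j/\max(1,|y_j|)$ and $x:=s-(\mu s)e$. Among the half-plane sets of $j\mapsto F(x_j)$ choose a set $U$ of largest excess, and give its states the lowest numbers as in lemma 3.1.

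[There are only $O(N^2)$ half-plane sets to compare.]

**Lemma 6.1.** The set chosen in this step has $\operatorname{ex}(U)\ge\sqrt\gamma\,\theta/40$.

**Proof.** Put $z:=1/\lambda$, $\zeta:=z/|z|$, $A:=\|y\|_\nu^2$, $V:=\|x\|_\mu^2$ and $\eta:=\operatorname{ex}(U)$. The empty set is a half-plane set, so $\eta\ge0$.

By corollary 2.2 we have $\nu y=0$, $A>0$ and $D_z(y)\le\gamma A/100$. Also $0\le|z|-1\le\gamma/200$. As $\gamma\le2$,
$$\sqrt{D_\zeta(y)}\le\sqrt{D_z(y)}+(|z|-1)\sqrt A\le0.1\sqrt{2\gamma A}.$$
The projection onto the unit disc is 1-Lipschitz and commutes with rotations. Hence also
$$\sqrt{D_\zeta(s)}\le0.1\sqrt{2\gamma A}. \tag{6.1}$$

Next we show that $s$ is close to $y$. Since $|\zeta|=1$ we have $\sum w_{ij}(|y_i|-|y_j|)^2\le D_\zeta(y)$. So (1.1), applied to the vector $|y|$, gives $\||y|-e\|_\mu\le0.1\sqrt A$. Using $\nu\le\mu$ and $|y_j-s_j|\le\big||y_j|-1\big|$ we obtain
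$$\sqrt\theta=\|e\|_\nu\le1.1\sqrt A,\qquad\|y-s\|_\nu\le0.1\sqrt A . \tag{6.2}$$
It follows that $0.9\sqrt A\le\|s\|_\nu\le\sqrt A$ and $|\nu s|=|\nu(s-y)|\le0.11A$. As $|\mu s|\le1$,
$$\sum_j\nu_j|s_j||x_j|\ge\Big|\sum_j\nu_j\bar s_jx_j\Big|\ge\|s\|_\nu^2-|\nu s|\ge0.7A . \tag{6.3}$$
Because $\nu y=0$ we have $\|y-(\mu s)e\|_\nu\ge\sqrt A$, and therefore
$$\sqrt V\ge\|x\|_\nu\ge0.9\sqrt A . \tag{6.4}$$

Now apply lemma 4.3 to $s$ and $\zeta$. Part (i), with (6.1) and (6.4), gives
$$|\zeta-1|\sqrt A\ge\tfrac89\sqrt{2\gamma V}.$$
Part (ii) holds with $K=1$ and our $\eta$, and $\max_j|x_j|\le2$. With (6.1) and (6.3) it gives
$$0.7\cdot\tfrac89\sqrt{2\gamma AV}\le(1+\sqrt2)\big(0.1\sqrt{2\gamma AV}+2\pi\eta\big).$$
Hence $15.2\,\eta\ge0.38\sqrt{2\gamma AV}$. By (6.4) and (6.2) we have $\sqrt{AV}\ge0.9A\ge0.74\,\theta$. So $\eta\ge0.026\sqrt\gamma\,\theta$. □

**Theorem 6.2.** Let $P$ be irreducible. Starting from any numbering, the renumbering step can be performed at most $80\gamma^{-1/2}\ln N$ times. In the final numbering every eigenvalue $\lambda\ne1$ of $P_\tau$ satisfies $|\lambda|<(1+\gamma/100)^{-1/2}$.

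**Proof.** By lemmas 3.1 and 6.1, each step multiplies $\theta$ by at most $1-\sqrt\gamma/80$. By lemma 1.1(iii), $\theta$ always lies between $1/N$ and 1. The procedure ends only when the stated bound holds. □

## 7. Consequences for the decision process

Throughout this section $\tau$ is the Gauss-Seidel stopping time. We begin with a policy of arbitrary chain structure, for which we obtain a quantitative companion of lemma 4.1 in [16].

**Corollary 7.1.** Let $P$ be any transition matrix. Suppose that the numbering induces a $\tau$-maximal order on each closed irreducible class. Let $\rho$ be the spectral radius of the restriction of $P$ to the transient states [$\rho=0$ if there are none]. Then every eigenvalue $\lambda\ne1$ of $P_\tau$ satisfies $|\lambda|\le\rho$, or $|\lambda|\le(1+\gamma_C/6)^{-1/2}$ for the Poincaré constant $\gamma_C$ of a closed irreducible class $C$ with at least two states. In particular the powers of $P_\tau$ converge.

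**Proof.** The matrix $P_\tau$ is block triangular. The block of a closed irreducible class is the Gauss-Seidel matrix of that class, so it is equal to $(1)$ or is covered by theorem 5.2.

Now restrict $P,\bar P,\tilde P$ to the transient states. The remaining block $(I-\bar P)^{-1}\tilde P$ is substochastic. An eigenpair of it satisfies $|\lambda|\le1$ and $\lambda y=\lambda\bar Py+\tilde Py$. Hence $|\lambda||y|\le P|y|$, which implies $|\lambda|\le\rho$. □

Next we show that the value determination can be done by undamped sweeps, without knowing the gain in advance. Let $P$ be irreducible, with gain $g$ and bias $v$, so that $r+Pv=v+ge$. Starting from $a^0=b^0=0$, compute
$$a^{k+1}=r_\tau+P_\tau a^k,\qquad b^{k+1}=Q_\tau e+P_\tau b^k,\qquad g_k:=\frac{a^{k+1}_1-a^k_1}{b^{k+1}_1-b^k_1}.$$

**Corollary 7.2.** Let $P$ be irreducible and put $\varepsilon_k:=\|P_\tau^kv-P_\tau^*v\|_\infty$. Then
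$$|g_k-g|\le2\varepsilon_k,\qquad\|a^k-g_kb^k-(v-P_\tau^*v)\|_\infty\le(1+2Nk)\,\varepsilon_k .$$
So in a $\tau$-maximal numbering, where corollary 5.3 bounds $\varepsilon_k$, we obtain geometric convergence to $g$ and, up to an additive constant, to $v$.

**Proof.** We have $r_\tau-gQ_\tau e=v-P_\tau v$, and hence $a^k-gb^k=v-P_\tau^kv$. The denominator of $g_k$ is $(P_\tau^kQ_\tau e)_1\ge1$, so
$$|g_k-g|\le\|P_\tau^kv-P_\tau^{k+1}v\|_\infty\le2\varepsilon_k .$$
The second bound follows from $0\le b^k\le Nk\,e$. □

Finally we iterate the maximization in the improvement step of [16], with the optimal gain supplied. The argument is of the kind used for undiscounted value iteration (cf. Schweitzer and Federgruen [15]).

**Corollary 7.3.** Suppose that $\max_h\{r_h+P_hv^*\}=v^*+g^*e$ for a scalar $g^*$, with a unique maximizing action $f(i)$ in every state $i$. Let $P_f$ be irreducible and let the numbering be $\tau$-maximal for $P_f$. Then for every $v^0$ the sequence
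$$v^{n+1}=\max_h\{r_{\tau,h}+P_{\tau,h}v^n-g^*Q_{\tau,h}e\}$$
converges to $v^*$ plus a constant. From some $n$ onwards the differences $d^n:=v^n-v^*$ satisfy $d^{n+1}=P_{\tau,f}d^n$, so that corollary 5.3 applies to them.

**Proof.** Put $\delta_h:=v^*+g^*e-r_h-P_hv^*\ge0$. Then $\delta_h(i)=0$ exactly when $h(i)=f(i)$, and
$$d^{n+1}=\max_h\{P_{\tau,h}d^n-Q_{\tau,h}\delta_h\}\ge P_{\tau,f}d^n . \tag{7.1}$$
All components of $d^{n+1}$ lie between $\min d^n$ and $\max d^n$. Let $\nu$ and $\theta$ belong to $f$. By (7.1), $\nu d^n/\theta$ increases to a limit $m$. From $d^{n+k}\ge P_{\tau,f}^kd^n$ and corollary 5.3 we get $\liminf d^n\ge me$. Hence $d^n_j\to m$ whenever $\nu_j>0$.

If $(Q_{\tau,h}\delta_h)(i)=0$, then $h$ agrees with $f$ in all states visited from $i$ before $\tau$. Row $i$ of $P_{\tau,h}$ is then equal to that of $P_{\tau,f}$, and so it is concentrated on $\{j\mid\nu_j>0\}$.

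Let $\hat d:=\limsup d^n$ attain its maximum in state $i$. By (7.1) there is an $h$ with $\hat d_i\le(P_{\tau,h}\hat d-Q_{\tau,h}\delta_h)(i)$. This forces $(Q_{\tau,h}\delta_h)(i)=0$, and therefore $\hat d_i\le m$. So $d^n\to me$. For large $n$ only terms with $(Q_{\tau,h}\delta_h)(i)=0$ can attain the maximum in row $i$ of (7.1), which proves the last statement. □

## 8. Remarks and extensions

(i) The order $\gamma$ in theorem 5.2 cannot be improved by any choice of the numbering. This follows from the classical argument of Young [18]. Take the simple random walk on a path with $N\ge4$ states. It has the eigenvalue $\alpha=1-\gamma=\cos(\pi/(N-1))$, say $Pu=\alpha u$. Given $\sigma$, put $\ell(1)=0$, and put $\ell(i+1)=\ell(i)+1$ if $\sigma(i+1)>\sigma(i)$ and $\ell(i+1)=\ell(i)-1$ otherwise. The vector $y_i:=\alpha^{\ell(i)}u_i$ satisfies $\alpha^2\bar Py+\tilde Py=\alpha^2y$. So $P_\tau$ has the eigenvalue $(1-\gamma)^2$ in every numbering. Letting $N\to\infty$ we see that the constant 6 cannot be replaced by anything below $\frac14$.

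(ii) In general no numbering serves all policies. Take three states on a circle, with one action moving clockwise and one moving anticlockwise. In any numbering one of the two rotations visits the numbers in the order $1,2,3$, and its matrix $P_\tau$ has period 2. A random numbering does not suffice either. For a deterministic cycle through $N$ states, the period of $P_\tau$ is the number of ascents along the cycle, which equals 1 for only $N$ of the $N!$ numberings.

(iii) A subset of a $K$-balanced set is $K$-balanced. So theorem 5.2 also covers the Jacobi + Gauss-Seidel step $T=\{(i,j)\mid\sigma(j)>\sigma(i)\}$ in a $\tau$-maximal numbering, and every other way of omitting stops that leaves $\tau$ finite.

(iv) A rough estimate of $\mu$ is enough. Suppose that $\mu\le\mu'\le K\mu$, and let $\sigma$ minimize the weight of $T_\sigma$ for $w'_{ij}=\mu'_iP(i,j)$. Giving a set $U$ the lowest numbers, or the highest, changes this weight by two amounts whose mean is $-\frac12$ times the $w'$-excess of $U$. So $T_\sigma$ is 1-balanced for $w'$ and hence $K$-balanced for $w$.

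(v) The construction of section 6 uses $\mu$ and eigenvectors of $P_\tau$. It shows that the NP-hard maximization can be avoided, but we do not claim that it is a cheaper way to evaluate a single policy.

(vi) A nonreversible chain may mix in far fewer than $1/\gamma$ steps. We do not know whether there is always a numbering in which $P_\tau$ mixes as fast as $P$ itself, up to a constant or a logarithmic factor.
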